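# The Cost of Recalling Complex Temporal Patterns Backward

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The anticipation model stores temporal sequences in context detectors, with the longest matching context masking all shorter ones. We ask how many detectors are needed to produce the same sequences in reverse. Suppose that $m$ detectors of degree at most $r$ generate a set of sequences over $n$ symbols, each sequence having its own identifier and end marker. It is proven that $O(m\min\{m,\,r,\,\log(nr)\})$ detectors of degree at most $r$ generate the reversed sequences, however long these are. The bound is attained up to a constant factor whenever $m$ is large, $5\le n\le m$, and either $n=m$ or $r\ge 2\log^2 m$. In the latter case a single sequence attains it. Masking is essential: without it, reversal can require order $m^2$ detectors where $O(m\log m)$ suffice with it. The results concern the size of networks, and we do not claim that the model's training procedure finds the smallest one.**

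## I. INTRODUCTION

A memory for temporal order has a direction. People recall serial lists more readily forward than backward [4], yet the rodent hippocampus replays recent experience in reverse [5]. For any model of sequential memory, one may thus ask whether material that is cheap to store in one direction is also cheap to store in the other.

Wang and Arbib [3] proposed generating a complex sequence with detectors, each of which recognizes a context in short-term memory (STM) and triggers the next component. The anticipation model of Wang and Yuwono [2], [1] added *temporal masking*: when several contexts match, the longest wins. A short context can then serve as a rule, and longer ones as its exceptions. The resulting sharing of detectors saved a factor of more than two in the simulations of [1]. It can save far more, since $m$ detectors can generate a sequence of length exponential in $m$ (see Section IV-A).

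This economy appears to be tied to the direction of time. A rule may be used at a great many positions, and when the sequence is read backward those positions may have to be told apart. It is not evident that the number of detectors needed for the reversed sequence is bounded by any polynomial in $m$.

Reversal has been studied for several related structures. Seroussi and Weinberger [6] showed that reversing a tree source can make its context tree quadratically larger. Inenaga and Kosolobov [7] proved that the compact directed acyclic word graph of a string of length $N$ over $n$ symbols grows by a factor of $\Theta(\min\{N/n,n\})$ in the worst case. Neither structure has masking. The number of runs in the Burrows–Wheeler transform can grow from a constant to $\Omega(\log N)$ [8], and Kempa and Kociumaka [9] bounded its growth factor by $O(\log^2N)$. The smallest suffixient set at most doubles [10]. Further measures are treated in [11] and [12]. None of these counts detectors under masking. Runs give a lower bound on detectors (Lemma 3), but a bound on runs does not supply a network, because a run need not be the set of positions sharing a context.

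In this paper, we determine the worst-case cost of reversal in terms of the three sizes of the architecture: $m$ detectors, $n$ input terminals, and STM capacity $r$. For sequences with their own identifiers and end markers, reversal multiplies the number of detectors by

$$O(\min\{m,\ r,\ \log(nr)\}).$$

The length of the sequences does not appear. For fixed $n$ and $r$ the factor does not grow with the memory, and for arbitrary $n$ and $r$ it is at most $12m$. The factor is optimal for large $m$ and $5\le n\le m$, provided that $n=m$ or $r\ge2\log^2m$.

Our proofs use several known ideas. Describing a longest-match table by the label changes in a tree is the view taken in parsimony [13] and in routing table compression [14]. The potential in Section III-B adapts the logarithmic gap potential of Farach and Thorup [15] to suffix links [16]. Section III-C uses the light-edge argument of Sleator and Tarjan [17]. The alternating lists of Section IV are in the spirit of Wilber's lower bounds [18].

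Section II defines the model. Section III proves the upper bound, and Section IV gives sequences that attain it. Section V shows what happens without masking, and Section VI discusses the results.

## II. ANTICIPATION NETWORKS

### A. Terminology

Let $\Gamma$ be a set of $n$ symbols. A *sequence set* $\mathcal S$ is a finite nonempty set of sequences over $\Gamma$, each of length at least two. We require that the first component of each sequence (its *identifier*) and the last (its *end marker*) occur exactly once in all of $\mathcal S$. Shared end markers are considered in Remark 2. The set of reversed sequences is $\mathcal S^R$. Logarithms are to base two.

A nonempty word is *stored* if it occurs as consecutive components of a member of $\mathcal S$. It *recurs* if it has at least two occurrences. A recurring word contains no identifier or end marker, so each of its occurrences has a symbol on both sides.

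A symbol $x$ is a *predecessor* of $w$ if $xw$ is stored. Let $\beta(w)$ be the number of symbols $b$ for which $wb$ is stored. We call $w$ *left-branching* if it has at least two predecessors, and *right-branching* if $\beta(w)\ge2$. Either property implies that $w$ recurs.

### B. Network Description

In [1] and [2], a trained detector responds when its context stands at the end of STM, and the responding detector with the longest context wins. We take this behavior as the definition of the model.

A *network* is a finite set of distinct nonempty words, called *contexts*, one for each detector. Each context $c$ has an anticipated symbol $a(c)$, and the *degree* of its detector is $|c|$. The *response* to a word $w$ is $f(w)=a(c)$, where $c$ is the longest context that is a suffix of $w$. If there is no such context, $f(w)$ is undefined and differs from every symbol. The network *generates* $\mathcal S$ if its response to each nonempty proper prefix of a member of $\mathcal S$ is the next component.

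For example, $X$-$A$-$A$-$A$-$A$-$B$ is generated by the detectors $X\to A$, $A\to A$, and $AAAA\to B$. Three detectors suffice for any longer run of $A$'s as well.

Consider all sequence sets over at most $n$ symbols that are generated by at most $m$ detectors of degree at most $r$. We define $R(m,n,r)$ as the least number such that the reversal of each of these sets is generated by at most that many detectors, of any degree.

## III. BACKWARD RECALL

*Theorem 1:* Let a network of $m$ detectors of degree at most $r$ generate a sequence set $\mathcal S$ over $n$ symbols. Then $\mathcal S^R$ is generated by a network of degree at most $r$ whose number of detectors is at most

$$m\cdot\min\{\,12m,\ \ 2r,\ \ 10+2\log n+3\log r\,\}.$$

Throughout this section, "context" and $f$ refer to the given forward network. We first reduce the theorem to labeling a forest. One labeling then gives the last two bounds, and another gives the first.

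### A. Reduction to a Labeling

For nonempty $w$, call a stored word $wb$ *anticipated* if $b=f(w)$, and *unanticipated* otherwise.

*Lemma 1:*

1. Every recurring word is shorter than the largest degree.
2. Every occurrence of an unanticipated word $wb$ is preceded by a symbol $x$ such that $xw$ is a suffix of a context $c$ with $a(c)=b$.
3. At most $m-1$ unanticipated words are left-branching.
4. Every right-branching word is a proper suffix of a context.

*Proof:* If a recurring word $w$ is at least as long as every context, all of its occurrences are followed by $f(w)$. Then $wf(w)$ also recurs. Repeating this gives arbitrarily long stored words, which is impossible. This proves 1).

For 2), let $c$ be the winning context at the end of the given occurrence of $w$, so that $a(c)=b$. If $|c|\le|w|$, then $f(w)=b$, contrary to assumption. Hence $|c|>|w|$.

For 3), form the trie of the $m$ words $c\,a(c)$, read from right to left. By 2), every left-branching unanticipated word is a branching vertex of this trie, and there are at most $m-1$ such vertices.

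Finally, a right-branching word has an unanticipated extension, so 4) follows from 2). Q.E.D.

Let $\mathcal W$ be the set of stored words that do not begin with an identifier. It is a forest with edges $(w,wb)$, and we call an edge anticipated or unanticipated according to $wb$. The roots are the symbols of $\mathcal S$ other than identifiers. Each root is anticipated by some detector, so there are at most $m$ roots.

A labeling $g:\mathcal W\to\Gamma$ is *admissible* if every word with only one predecessor is labeled by that predecessor. An edge is *cut* if its ends have different labels.

*Lemma 2:* If an admissible labeling has $t$ cut edges, then $\mathcal S^R$ is generated by at most $m+t$ detectors of degree at most $r$.

*Proof:* Select the roots and the longer ends of the cut edges. For each selected word $u$, create a detector whose context is the reversal of $u$ and which anticipates $g(u)$.

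If $(w,wb)$ is cut, then $w$ is left-branching, since otherwise both ends have the same single predecessor. Hence $|wb|\le r$ by Lemma 1.

For any $w\in\mathcal W$, the longest selected prefix of $w$ has label $g(w)$. The new network therefore responds to the reversal of $w$ with $g(w)$. A nonempty proper suffix of a member of $\mathcal S$ occurs only once, so its label is the component that precedes it. Q.E.D.

### B. The Logarithmic Bound

Let $B$ be the set of right-branching words. Define $g$ on $\mathcal W$ as follows.

- If $w\in B$, let $g(w)$ be a symbol $x$ that maximizes $\beta(xw)$.
- If $\beta(w)=1$, let $g(w)=g(wb)$, where $wb$ is the only stored extension.
- If $\beta(w)=0$, then $w$ ends in an end marker, and $g(w)$ is its only predecessor.

By induction from the leaves, $g(w)$ is always a predecessor of $w$. Thus $g$ is admissible. Every cut edge starts in $B$.

By Lemma 1, an unanticipated edge $(w,wb)$ is determined by a context and the length $|w|<r$. The same lemma gives $|B|\le m(r-1)$, and at most one anticipated edge leaves each word. There are therefore at most $2m(r-1)$ cut edges, which proves the bound $2mr$. We now count more carefully.

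*Unanticipated cut edges.* Fewer than $m$ of these end in a left-branching word. In each of the others, $wb$ has a single predecessor $y\ne g(w)$. Fix $y$ and $w$, and suppose that there are $E\ge1$ such symbols $b$. None of them follows $g(w)w$, so

$$\beta(w)\ \ge\ \beta(g(w)w)+E\ \ge\ \beta(yw)+E.$$

Let $\nu(yw)$ be the number of contexts with suffix $yw$. By Lemma 1, each symbol other than $f(w)$ that follows $yw$ contributes a different such context. Hence

$$\nu(yw)\ge\max\{1,\ \beta(yw)-1\}\ge\beta(yw)/2.$$

Since $E\le\beta(yw)$, and $\log(1+s)\ge s$ for $0\le s\le1$, we obtain

$$E\ \le\ 2\,\nu(yw)\,\log\frac{\beta(w)}{\beta(yw)}.$$

Sum this over the pairs $(y,w)$ and collect the terms by context. Along the suffixes of one context, $\beta$ is nonincreasing in the length and is at most $n$. The logarithms belonging to one context thus add up to at most $\log n$. There are consequently at most

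$$m+2m\log n \tag{1}$$

unanticipated cut edges.

*Anticipated cut edges.* If $xw\in B$ and $w$ is nonempty, then $w\in B$, and we call the pair $(xw,w)$ a *link*. The links make $B$ into a forest. Call $w\in B$ a *tip* if no word $xw$ is in $B$, and a *fork* if at least two are.

No tip is a suffix of another, so distinct tips are suffixes of distinct contexts. Hence there are at most $m$ tips and fewer than $m$ forks. For any function $h\ge0$ on $B$,

$$\sum_{\text{links}}\bigl(h(xw)-h(w)\bigr)\ \le\ \sum_{\text{tips }u}h(u), \tag{2}$$

because each word other than a tip is added at most once and subtracted at least once.

We apply (2) to two lengths. Let $\mathrm{in}(w)=|w|-|p|$, where $p$ is the longest proper prefix of $w$ in $B$, or the empty word if there is none. When $wf(w)$ is stored, let $\mathrm{next}(w)$ be the first word with $\beta\ne1$ reached from $wf(w)$ by following unique extensions, possibly $wf(w)$ itself. Put

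$$\mathrm{out}(w)=\begin{cases}|\mathrm{next}(w)|-|w| & \text{if } \mathrm{next}(w)\in B\\ 2r & \text{if } \beta(\mathrm{next}(w))=0\\ 4r & \text{if } f(w) \text{ is undefined or } wf(w)\text{ is not stored.}\end{cases}$$

The first value is less than $r$, and so is $\mathrm{in}(w)$.

Every link satisfies $\mathrm{in}(xw)\ge\mathrm{in}(w)$, because $xp\in B$ implies $p\in B$ for nonempty $p$. Taking $h=\log\mathrm{in}$ in (2) gives

$$\#\{\text{links with } \mathrm{in}(xw)\ge2\,\mathrm{in}(w)\}\ \le\ m\log r. \tag{3}$$

A link also satisfies $\mathrm{out}(xw)\ge\mathrm{out}(w)$, unless $xw$ is a context. To see this, note that $f(xw)=f(w)$ when $xw$ is not a context. If $xwf(w)$ is stored, so is $wf(w)$. If moreover $\mathrm{next}(xw)=xw'\in B$, then $w'\in B$, and $\mathrm{next}(w)$ is a prefix of $w'$ lying in $B$.

Thus for $h=\log\mathrm{out}$ at most $m$ terms in (2) are negative, and each is at least $-\log(4r)$. It follows that

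$$\#\{\text{links with } \mathrm{out}(xw)\ge2\,\mathrm{out}(w)\}\ \le\ 2m\log(4r). \tag{4}$$

Now let the anticipated edge leaving $w$ be cut. Put $v=\mathrm{next}(w)$ and $x=g(w)$, so that $g(v)\ne x$. For at most $2m$ such edges, $w$ is a tip or a fork. For the rest, $(xw,w)$ is a link, by the choice of $g(w)$. Among these, $xw$ is a context at most $m$ times, and (4) counts those with $\mathrm{out}(xw)\ge2\,\mathrm{out}(w)$. All remaining edges satisfy

$$\mathrm{out}(w)\le\mathrm{out}(xw)<2\,\mathrm{out}(w).$$

Here $\mathrm{out}(w)\ne4r$, since the edge exists. If $\mathrm{out}(w)=2r$, then $xwf(w)$ is stored. Every occurrence of $wf(w)$ continues to $v$, which occurs only once, so $g(v)=x$, a contradiction. Hence $\mathrm{out}(w)<r$ and $\mathrm{out}(xw)<2r$. This means that $\mathrm{next}(xw)=xw'\in B$, with $v$ a prefix of $w'$. Two cases remain.

1. If $v=w'$, then $xv\in B$. As $g(v)\neq x$, the word $v$ is a fork. Since $v$ determines $w$, this happens fewer than $m$ times.
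2. If $v\ne w'$, then
$$\mathrm{in}(w')\le|w'|-|v|=\mathrm{out}(xw)-\mathrm{out}(w)<\tfrac12\,\mathrm{out}(xw)=\tfrac12\,\mathrm{in}(xw').$$
Since $xw'$ determines $xw$, this happens at most $m\log r$ times by (3).

In total, at most $8m+3m\log r$ anticipated edges are cut. Together with (1) and Lemma 2, this proves the bound $m(10+2\log n+3\log r)$.

### C. A Bound Independent of STM Capacity

The preceding bound grows with $r$, which cannot be bounded in terms of $m$. We remove this dependence with a different labeling. The idea is that the forward network changes its behavior at only $O(m)$ lengths. Between two such lengths it acts as a fixed graph, and we give that graph weights that can double only $O(m)$ times in all.

Call a length *critical* if it is $1$, the length of a context, or the length of a left-branching unanticipated word. Let the critical lengths be $1=d_1<\dots<d_q$. By Lemma 1, $q\le2m$, and each left-branching word $w$ satisfies $d_i\le|w|<d_{i+1}$ for some $i<q$. We say that $w$ lies in *band* $i$.

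Let $G_i$ be the directed graph on all words of length $d_i$ in which $u$ has an arc to the last $d_i$ symbols of $uf(u)$, whenever $f(u)$ is defined. At most one arc leaves each vertex. A word of length at least $d_i$ is an *$i$-walk* if its successive windows of length $d_i$ are joined by arcs.

Every left-branching word in band $i$ is an $i$-walk. Indeed, each of its prefixes $pb$ with $|p|\ge d_i$ is left-branching and has noncritical length, so $b=f(p)$. Also, $f(p)$ depends only on the last $d_i$ symbols of $p$.

*Weights.* For a word $z$ of length $d_{i+1}$, let $\sigma(z)$ be its longest suffix that is an $i$-walk, and let $\pi(z)$ be the first window of $\sigma(z)$. We place masses on the vertices of $G_q,G_{q-1},\dots,G_1$ in turn, writing $T_i$ for the total mass on $G_i$. Each context of length $d_i$ receives mass one. For $i<q$, two further contributions are added.

- The mass of each vertex $z$ of $G_{i+1}$ is copied to $\pi(z)$.
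- For each arc $z\to z'$ of $G_{i+1}$ such that $z$ is a context, mass $T_{i+1}$ is added at $\pi(z')$.

If $j_i$ contexts have length $d_i$, then $T_q=j_q$ and $T_i=j_i+(1+j_{i+1})T_{i+1}$. Since $1+j\le2^j$, we get $T_1\le m2^m\le4^m$.

Let $\omega_i(v)$ be the total mass of the vertices from which $v$ can be reached in $G_i$, including $v$. We claim that for every vertex $e$ of $G_{i+1}$,

$$\omega_i(\pi(e))\ \ge\ \omega_{i+1}(e). \tag{5}$$

Consider an arc $z\to z'$ of $G_{i+1}$ such that $z$ is not a context. Then $f(z)$ equals the response to the last $d_i$ symbols of $z$. Hence $\sigma(z)f(z)$ is the longest suffix of $zf(z)$ that is an $i$-walk. It follows that $\pi(z')$ is either $\pi(z)$ or its successor in $G_i$.

If no path to $e$ uses an arc that leaves a context, all the mass counted in $\omega_{i+1}(e)$ is therefore copied to vertices that reach $\pi(e)$. Otherwise, take the last such arc $z\to z'$ on one such path. Then $\pi(z')$ reaches $\pi(e)$ and carries mass at least $T_{i+1}$. This proves (5).

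*The labeling.* For each vertex $v$ of $G_i$ with an incoming arc, choose one *main* arc into $v$. If $v$ lies on a cycle, choose the arc of that cycle. Otherwise choose an arc $u\to v$ that maximizes $\omega_i(u)$.

When $v$ is on no cycle, the sets of vertices reaching its different in-neighbors are disjoint. Each arc $u\to v$ that is not main then has $\omega_i(v)\ge2\omega_i(u)$. A walk that has reached a cycle uses only main arcs from then on, and $\omega_i$ never decreases along a walk. So a walk from $u$ to $v$ with $\omega_i(u)>0$ has at most

$$1+\log\frac{\omega_i(v)}{\omega_i(u)} \tag{6}$$

steps that are not main.

For a left-branching word $w$ in band $i$, let $u\to v$ be the main arc into its first window $v$, and let $g(w)$ be the first symbol of $u$. If $v$ has no incoming arc, use a fixed arbitrary symbol. Label every other word of $\mathcal W$ by its only predecessor. This labeling is admissible, and every cut edge starts at a left-branching word.

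*Anticipated cut edges.* The left-branching words are closed under taking nonempty prefixes. They are thus covered by paths of anticipated edges, each starting at a root or at a left-branching unanticipated word. There are fewer than $2m$ such paths. Along one path, the label changes only on entering a new band or on leaving the left-branching words, hence at most $q$ times. This gives at most $4m^2$ cut edges.

*Unanticipated cut edges.* Fewer than $m$ of these end in a left-branching word. In each of the others, $wb$ has a single predecessor $y\ne g(w)$, and $yw$ is a suffix of a context $c$ with $a(c)=b$. The edge is determined by $c$ and $|w|$.

Fix $c$, say of length $d_p$, and let $c_i$ be its suffix of length $d_i$. If $w$ lies in band $i$, then $i<p$, and $w$ is a suffix of $\sigma(c_{i+1})$. Unless $w=\sigma(c_{i+1})$, the word $yw$ is a suffix of $\sigma(c_{i+1})$ too. In that case the step from the first window of $yw$ to the first window of $w$ belongs to the walk $\sigma(c_{i+1})$, and it is not main because $y\ne g(w)$.

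This walk leads from $\pi(c_{i+1})$ to $c_i$. By (5), $\omega_i(c_i)\ge\omega_{i+1}(c_{i+1})$, and all these weights are positive because $\omega_p(c)\ge1$. By (5) and (6), band $i$ contributes at most

$$2+\log\frac{\omega_i(c_i)}{\omega_{i+1}(c_{i+1})}$$

edges for the context $c$. Summing over $i$ gives at most $2q+\log T_1\le6m$.

Lemma 2 now yields at most $m+4m^2+m+6m^2\le12m^2$ detectors. This completes the proof of Theorem 1. Q.E.D.

*Remark 1:* The network of Section III-B is defined from $\mathcal S$ alone, so it competes with the best forward network without knowing it. Its response to the reversal of any word of $\mathcal W$ is a true predecessor of that word. Cued with any stored fragment, it therefore works back to an identifier and produces only stored material on the way.

*Remark 2:* In the simulations of [1], all $k$ sequences end with the same marker, which cannot serve as a cue for backward recall. One may append a private marker to each sequence, using one more detector whose context is the whole sequence. Theorem 1 then applies with $m+k$ detectors and $n+k$ symbols, and with $r$ raised, if necessary, to the length of the longest sequence.

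## IV. SEQUENCES THAT ARE HARD TO REVERSE

The three terms of Theorem 1 come from different arguments, and one may suspect that some are artifacts. The next theorem shows that all are needed.

*Theorem 2:* There are absolute constants $\gamma>0$ and $m_0$ with the following property. If $m\ge m_0$, $5\le n\le m$, and either $n=m$ or $r\ge2\log^2m$, then

$$R(m,n,r)\ \ge\ \gamma\, m\min\{m,\ r,\ \log(nr)\}.$$

When $r\ge2\log^2m$, this holds even for sets consisting of one sequence.

Order the symbols, and sort the nonempty proper suffixes of the members of $\mathcal S$ lexicographically. A *conflict* is a pair $U<V$ of these suffixes with different predecessors. Conflicts $(U,V)$ and $(U',V')$ are *separate* if $V\le U'$ or $V'\le U$.

*Lemma 3:* If $\mathcal S$ has $t$ pairwise separate conflicts, every network that generates $\mathcal S^R$ has at least $t/2$ detectors.

*Proof:* The sorted list contains at least $t$ adjacent pairs with different predecessors. Some detector must match the reversal of exactly one member of each such pair. The suffixes whose reversals match a given detector form an interval of the list, so one detector serves at most two pairs. Q.E.D.

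### A. Long Contexts

The first example has a rule at each of many time scales, and many exceptions. Going forward, each exception costs one detector. Going backward, it causes a conflict at every scale.

Let $k\ge2$, $q\ge1$, $h=3q+1$, and $d=\lceil\log k\rceil$. Let $\mathrm{val}(p)$ be the exponent of the largest power of two dividing $p$. For $0\le t<2^h$, let $W_t$ be the concatenation of the codewords $1^{h-\mathrm{val}(p)}0$ for $p=1,\dots,t$. Our sequence, over five symbols, is

$$S=\ \vdash\ast\,W_{t_1}\ast W_{t_2}\cdots\ast W_{t_k}\dashv,\qquad t_i=\epsilon_i+\sum_{s=1}^{q}2^{e(i,s)}.$$

Here $\epsilon_1\cdots\epsilon_k$ is a prefix of a binary de Bruijn sequence of order $d$, so its windows of length $d$ are distinct. The exponents $e(i,s)\in\{3s-2,\,3s-1,\,3s\}$ will be chosen below.

*Forward generation.* We use three kinds of detectors.

1. The four detectors $\vdash\,\to\ast$, $\ast\to1$, $0\to1$, and $1\to1$.
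2. For $0\le j<h$, the detector $W_{2^j-1}1^{h-j}\to0$.
3. For each $i$, a detector that anticipates the symbol after the block $W_{t_i}$. Its context runs from the star before block $i-d$ (from $\vdash$ if $i\le d$) to the end of block $i$.

A context of the third kind occurs only once, because it contains either $\vdash$ or $d$ complete blocks whose numbers of codewords have parities $\epsilon_{i-d},\dots,\epsilon_{i-1}$. At that occurrence it masks $0\to1$.

Now suppose that $a$ ones of the $p$th codeword of a block have been produced, where $1\le a\le h-\mathrm{val}(p)$. We claim that detector $j$ of the second kind matches exactly when $a=h-j$ and $2^j$ divides $p$. This is clear for $j=0$. For $j\ge1$, the context begins with a run of the maximum length $h$ and has no star, so a match must align with the codewords of the block. It thus requires $a=h-j$, $p\ge2^j$, and

$$\mathrm{val}(p-2^j+s)=\mathrm{val}(s)\quad\text{for } 0<s<2^j.$$

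These equalities hold if $2^j$ divides $p$, and the case $s=2^{j-1}$ gives the converse.

Since $a\le h-\mathrm{val}(p)$, a match occurs precisely when $j=\mathrm{val}(p)$ and the run is complete. It then masks $1\to1$. Hence $S$ is generated by $k+h+4$ detectors, of degree at most $(d+1)(h+1)2^h$.

*Backward generation.* Put

$$u(i,s)=\epsilon_i+\sum_{s'<s}2^{e(i,s')},\qquad p=t_i-u(i,s).$$

Then $\mathrm{val}(p)=e(i,s)$ and $u(i,s)<2^{\mathrm{val}(p)}$. Consequently,

$$W_{t_i}=W_{p-1}\;1^{h-e(i,s)}0\;W_{u(i,s)},$$

where $W_{p-1}$ is nonempty and ends in $0$. Let $Z(i,s)$ be the suffix of $S$ that follows the displayed codeword. It depends only on $u(i,s)$ and on $t_{i+1},\dots,t_k$.

We choose the exponents for $i=k,k-1,\dots,1$ and, within each $i$, for $s=1,\dots,q$. We keep one sorted list for each $s$. When $e(i,s)$ is to be chosen, $Z(i,s)$ is already determined. Insert it into list $s$, and choose $e(i,s)$ to differ from the exponents of its at most two neighbors. Three values are available, so this is always possible. Adjacent entries of each list then always have different exponents.

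Take adjacent entries $Z<Z'$ of a final list, and let $e$ be the larger of their exponents. Both $1^{h-e}0Z$ and $1^{h-e}0Z'$ are proper suffixes of $S$. One is preceded by $0$ and the other by $1$, so they form a conflict.

Conflicts with different $e$ are separate, since neither of their prefixes $1^{h-e}0$ is a prefix of the other. Conflicts with the same $e$ come from different gaps of the same list, and are also separate. By Lemma 3, the reversal of $S$ needs at least $q(k-1)/2$ detectors.

Given large $m$ and $r\ge2\log^2m$, take $k=\lfloor m/2\rfloor$ and the largest $q$ with $h\le\frac14\min\{m,\log r\}$. Then $k+h+4\le m$, and the degree is at most

$$(\sqrt r+1)\left(1+\tfrac14\log r\right)r^{1/4}\le r.$$

We have shown, using one sequence, that

$$R(m,5,r)=\Omega(m\min\{m,\log r\}). \tag{7}$$

### B. Many Symbols

In the second example, many passages merge in pairs and then separate in a single step. Let $d\ge2$ and $K=2^d$. We use the $2K-1$ symbols $[j,u]$ with $0\le j\le d$ and $0\le u<2^j$. Put

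$$P_t=[d,t]\,[d-1,\ t\bmod2^{d-1}]\cdots[0,0],\qquad S=\ \vdash P_0P_1\cdots P_{K-1}\dashv.$$

This sequence is generated by $3K-1$ detectors of degree at most $d+1$. They are $\vdash\,\to[d,0]$, the detectors $[j,u]\to[j-1,\ u\bmod2^{j-1}]$ for $j\ge1$, and one detector with context $P_t$ for each $t$.

Order the symbols so that $[d,0]<\dots<[d,K-1]<\ \dashv$. Fix $j<d$ and $u$. The suffixes beginning with $[j,u]$ start in the passages $P_t$ with $t\equiv u\pmod{2^j}$. They agree through $[0,0]$, and the next symbol sorts them by increasing $t$. Their predecessors therefore alternate between $[j+1,u]$ and $[j+1,u+2^j]$. The number of separate conflicts is at least

$$\sum_{j<d}2^j(2^{d-j}-1)>(d-1)K.$$

*The case $n=m$.* For $r\ge3$, take $d=\min\{r-1,\lfloor\log(m/3)\rfloor\}$ and store $\lfloor m/(3K)\rfloor$ copies of $S$ over disjoint symbol sets. This uses at most $m$ symbols and $m$ detectors, and gives at least $(d-1)m/6$ separate conflicts. For $r\le2$, a sequence of $m$ distinct symbols needs $m-1$ detectors in either direction. Thus, for all $r$ and large $m$,

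$$R(m,m,r)=\Omega(m\min\{r,\log m\}). \tag{8}$$

*The case $5\le n\le m$ and $r\ge2\log^2m$.* Let $L=\lceil\log m/\log(n-3)\rceil$, and let $K$ be the largest power of two with $3(L+1)K\le m$. Encode each symbol $[j,u]$ as a separator $\diamond$ followed by $L$ digits in base $n-3$, injectively and preserving order. The symbols $\vdash$ and $\dashv$ are their own codewords, and $\dashv$ remains the largest symbol.

Replace each detector $c\to a$ by one detector for each proper prefix $p$ of the codeword of $a$, including the empty prefix. Its context is the encoding of $c$ followed by $p$, and it anticipates the next symbol of that codeword. Each new context begins with a nondigit, so it can match only in alignment with codewords. The longest match therefore comes from the former winner. The encoded sequence is thus generated by at most $3(L+1)K\le m$ detectors, of degree at most $(L+1)(d+2)\le2\log^2m$.

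For each $[j,u]$ with $j<d$, let $z$ be the longest common suffix of the codewords of its two predecessors. The word $z$ consists of digits. Prepend $z$ to the encodings of the suffixes that began with $[j,u]$. Their order is unchanged, and their predecessors again alternate. They all begin with $z$ followed by the codeword of $[j,u]$, and among these beginnings none is a prefix of another. So $(d-1)K$ separate conflicts remain.

Since $d=\Theta(\log m)$ and $K=\Omega(m\log n/\log m)$, we obtain, again using one sequence,

$$R(m,n,r)=\Omega(m\log n). \tag{9}$$

*Proof of Theorem 2:* If $r\ge2\log^2m$, take the larger of (7) and (9), and note that

$$\min\{m,\log(nr)\}\le\min\{m,\log r\}+\log n.$$

Otherwise $n=m$, and $\log(nr)\le2\log m$ for large $m$. Then (8) applies. Q.E.D.

*Remark 3:* A set generated by $m$ detectors uses at most $2m$ symbols, since every symbol other than an identifier is anticipated and there are as many identifiers as end markers. With no restriction on the symbol set, the worst-case cost of reversal is therefore $\Theta(m\min\{m,r,\log(mr)\})$ for all large $m$ and all $r\ge1$.

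## V. BACKWARD RECALL WITHOUT MASKING

Call a network *unmasked* if no context is a suffix of another, so that at most one detector ever matches. This is what results if every component is given the shortest context that determines it by itself. The following variation on the examples in [7] shows that Theorem 1 fails for such networks.

*Theorem 3:* For every $q\ge2$, there is a sequence set over $5q$ symbols that is generated by an unmasked network of $5q-1$ detectors of degree at most $q+1$, while every unmasked network generating its reversal has at least $q^2$ detectors.

*Proof:* For $1\le i\le q$, store

$$X_iA_1\cdots A_qY_i\qquad\text{and}\qquad X'_iA_i\cdots A_qY'_i.$$

As contexts, take the $2q$ identifiers, the symbols $A_1,\dots,A_{q-1}$, and the $2q$ prefixes that end in $A_q$. None is a suffix of another, and they generate the set.

The suffixes $A_j\cdots A_qY_i$ and $A_j\cdots A_qY'_j$ have different predecessors. In an unmasked backward network, no context can therefore be the reversal of a prefix of $A_j\cdots A_q$, as its detector would be the only one to match in both places. So the reversal of $A_j\cdots A_qY_i$ must itself be a context, for all $q^2$ pairs $(i,j)$. Q.E.D.

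With masking allowed in the backward network, Theorem 1 reverses every set with these parameters using $O(q\log q)$ detectors.

## VI. DISCUSSION

The anticipation model has a preferred direction, but the preference is limited. Even over five symbols, a sequence can need an unbounded factor more detectors backward than forward. On the other hand, that factor is at most logarithmic in $nr$, the number of shift-register units in the architecture, and backward recall needs no additional STM.

The examples show two distinct sources of asymmetry. A long context lets one forward detector place an exception at an exact position, whereas the backward network must take account of it at every time scale. A large symbol set lets many passages separate in one step, whereas their earlier mergers must be undone one level at a time. Section III shows that nothing else can raise the worst-case cost by more than a constant factor. It also shows that the cost stops growing with $r$ once $\log r$ is of order $m$. This contrasts with the runs of the Burrows–Wheeler transform, whose number after reversal is not bounded by any function of their number before it [8].

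Our results concern which networks exist. Theorem 1 applies to every forward network, including one obtained by sequential training, and the lower bounds apply to every backward network. However, we have not shown that mismatch-driven training finds the networks constructed here. The constants have not been optimized and give no useful prediction for a memory as small as the one simulated in [1].

Tightness is also left open when $n$ is much smaller than $m$ and $r<2\log^2m$. Some restriction is unavoidable in that range, since fewer than $2n^r$ contexts have degree at most $r$.
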